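# Two-stage group Lasso with validation data: counterexamples, and a short proof under a stability condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Yin and Liu proposed a two-stage group Lasso for additive models with mismeasured covariates and validation data. Their main result asserts that it attains the rate $n^{-r/(2r+1)}$ and removes all zero components. We show that both assertions are false under their stated assumptions, even in an identified model with analytic density and components. We then prove both conclusions, for the same estimator and penalty conditions, under explicit regularity conditions and an added stability condition. The stability condition is restrictive and requires a larger first-stage sieve than theirs. The proof consists of one second-moment bound, one comparison of objective values and one derivative. Without stability, the zero components are still removed if their penalties dominate both $n^{-r/(2r+1)}$ and the square roots of the other penalties.

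**Keywords:** additive models, group Lasso, ill-posed problems, measurement errors, validation data

## 1. INTRODUCTION

Let the response $Y$ and the covariate vector $X=(X^1,\dots,X^p)$ satisfy

$$Y=\mu+\sum_{s=1}^p f_s(X^s)+\varepsilon, \tag{1}$$

where $p$ is fixed, $f_1,\dots,f_{p_0}$ are nonzero and the other components vanish. A surrogate $W$ is recorded in place of $X$. The data are a primary sample $\{(Y_i,W_i)\}_{i=1}^n$ and an independent validation sample $\{(X_j,W_j)\}_{j=n+1}^{n+m}$. The aim is to find and estimate the nonzero components.

For covariates observed without error, Huang, Horowitz and Wei (2010) treated this problem with the adaptive group Lasso. Yin and Liu adapted the method to validation data by first regressing each basis function on $W$. Their Theorems 3.2 and 3.3 claim the error-free convergence rate and consistent selection. Their argument combines a uniform convergence theorem of Newey (1997), a local-minimizer argument in the style of Fan and Li (2001), and an eight-term expansion of the score. We know of no other proof of these statements.

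Measurement error, however, usually slows nonparametric rates (Fan and Truong 1993). Recovering the $f_s$ from $E(Y\mid W)$ is the inverse problem of nonparametric instrumental regression (Newey and Powell 2003; Hall and Horowitz 2005). Blundell, Chen and Kristensen (2007) quantified its difficulty by a sieve measure of ill-posedness, and Chen and Christensen (2013) used a projected version of that measure. Schur et al. (2026) studied a two-sample Lasso for linear models under a restricted eigenvalue condition. Yin and Liu impose no condition of this kind.

**Their main result cannot be proved at its stated strength, because it is false.** Theorem 3.4 below refutes both of its parts. What we prove instead is a corrected version, Theorems 3.2 and 3.3(i), whose essential addition is a bound on the projected measure of ill-posedness. The simplification comes from projecting $Y$ onto the first-stage sieve. The two samples then estimate the same projection, and no conditional expectation has to be approximated.

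The ingredients are known. Projection onto functions of the surrogate goes back to Lee and Sepanski (1995). The second-moment calculation is standard for series estimators (Newey 1997). The basic inequality, and the control of false selections through optimality conditions, are standard for the Lasso (Bühlmann and van de Geer 2011). Our contribution is the counterexample and the short route to the corrected theorem. The proofs use no result from these works.

Section 2 describes the estimator and Section 3 states the results. Section 4 treats data-driven penalties, Section 5 gives three examples, and Section 6 concludes. The theorems are proved in the Appendix.

## 2. THE TWO-STAGE GROUP LASSO

Let $X$ and $W$ take values in $[0,1]^p$. We write $\|\cdot\|$ for the norm of $L^2[0,1]$, $\|\cdot\|_P$ for that of $L^2(P)$, and $\|\cdot\|_n$ for the root mean square over the primary sample. Inner products carry the same subscripts.

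Let $S=\operatorname{span}\{\phi_1,\dots,\phi_k\}$, with $k=k_n$, be the sieve for the components. Let $V$ be the first-stage sieve, a space of functions of $W$ that has dimension $J=J_m$ and contains the constants. Denote by $\Pi$ the $L^2(P)$ projection onto $V$. For a function $h$ on $[0,1]$, put $K_sh=\Pi[h(X^s)]$, and let $\hat K_sh\in V$ be the least-squares fit of $h(X^s)$ in the validation sample. For $g=(c,g_1,\dots,g_p)\in\mathbb R\times S^p$, set

$$Kg=c+\sum_sK_sg_s,\qquad \hat Kg=c+\sum_s\hat K_sg_s,\qquad N(g)=\sum_s\|g_s\|.$$

The estimator $\hat f=(\hat\mu,\hat f_1,\dots,\hat f_p)$ is any minimizer over $\mathbb R\times S^p$ of

$$\tfrac12\|Y-\hat Kg\|_n^2+\sum_s\lambda_s\|g_s\|. \tag{2}$$

This is criterion (5) of Yin and Liu, divided by $n$ and written without coordinates. The penalties $\lambda_s\ge0$ may depend on the data, and $\lambda_s=\infty$ means that $g_s=0$ is imposed.

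Let $\hat v\in V$ be the least-squares fit of $Y$ in the primary sample. Since $\hat Kg\in V$, Pythagoras' theorem shows that (2) has the same minimizers as

$$\tfrac12\|\hat v-\hat Kg\|_n^2+\sum_s\lambda_s\|g_s\|. \tag{3}$$

## 3. THEORETICAL RESULTS

Put

$$\delta_n=n^{-r/(2r+1)},\qquad \eta_n=\sqrt J\,\delta_n,\qquad a_n=\max_{s\le p_0}\lambda_s,\qquad b_n=\min_{s>p_0}\lambda_s,$$

where $a_n$ is finite with probability tending to one. We call the hypotheses of Yin and Liu the *original conditions*. They are as follows.

- Both samples are i.i.d., and $m/n\to\gamma\in(0,1]$.
- The densities of $X$ and $W$ are bounded away from zero.
- Each $f_s$ belongs to $C^r$, and $Ef_s(X^s)=0$.
- The variances $\operatorname{Var}(\phi_j(X^s)\mid W)$ are bounded above and away from zero.
- Each $E[\phi_j(X^s)\mid W=\cdot\,]$ belongs to $C^{r_m}$, where $r_m\ge(2r+\frac12)p$.

For $k$ of order $n^{1/(2r+1)}$ and $a_n/\delta_n\to0$, they claim that $\|\hat f_s-f_s\|=O_P(\delta_n)$. If also $b_n/\delta_n\to\infty$, they claim that $P(\hat f_s\equiv0)\to1$ for $s>p_0$. Their proof takes $J$ of order $m^{p/(2r_m+p)}$, which is $O(\sqrt k)$.

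We work with the following regularity conditions.

**Assumption 1.** Both samples are i.i.d. from the same population, and $m\asymp n$. Moreover $E(\varepsilon\mid W)=0$, $E\varepsilon^2<\infty$, and each $X^s$ has a density bounded by a constant $L^2$.

**Assumption 2.** We have $r\ge1$ and $k\asymp n^{1/(2r+1)}$. Each $f_s$ lies in $L^2[0,1]$ and has an approximation $f_s^\circ\in S$ with $\|f_s-f_s^\circ\|=O(k^{-r})$.

**Assumption 3.** We have $J=O(k)$, and $\sup_w|v(w)|\le C\sqrt J\,\|v\|_P$ for all $v\in V$, with $C$ constant.

Take $f^\circ_s=0$ for $s>p_0$, and write $f^\circ=(\mu,f_1^\circ,\dots,f_p^\circ)$. Note that $\delta_n\asymp\sqrt{k/n}\asymp k^{-r}$ and $\eta_n=O(k/\sqrt n)\to0$.

The condition $E(\varepsilon\mid W)=0$ and the approximation bound are equations (3) and (16) of Yin and Liu. The upper bound on the marginal densities is an addition. The inequality in Assumption 3 holds for cosine sieves and for splines with equally spaced knots when the density of $W$ is bounded away from zero.

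The first theorem contains all the probability that we need.

**Theorem 3.1.** *Under Assumptions 1–3:*

*(a) $\sup|\langle u,v\rangle_n-\langle u,v\rangle_P|=O_P(\eta_n)$, the supremum being over $u,v\in V$ with $\|u\|_P=\|v\|_P=1$;*

*(b) $\sup\|(\hat K_s-K_s)h\|_P=O_P(\eta_n)$ for each $s$, the supremum being over $h\in S$ with $\|h\|=1$;*

*(c) $\|\hat v-\hat Kf^\circ\|_P=O_P(\delta_n)$.*

Nothing so far requires $W$ to carry information about $X$. The stability condition supplies this.

**Assumption 4.** There is a constant $\tau$ such that $N(g)\le\tau\|Kg\|_P$ for all $g\in\mathbb R\times S^p$ and all large $n$.

In particular, $S$ must contain no nonzero constant, and $J\ge pk+1$.

**Theorem 3.2.** *Under Assumptions 1–4, if $a_n=O_P(\delta_n)$, then*

$$\|\hat f_s-f_s\|=O_P\big(n^{-r/(2r+1)}\big),\qquad s=1,\dots,p.$$

**Theorem 3.3.** *Let Assumptions 1–3 hold.*

*(i) If Assumption 4 holds, $a_n=O_P(\delta_n)$, and $b_n/\delta_n\to\infty$ in probability, then*

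$$P\big(\{s:\hat f_s\not\equiv0\}=\{1,\dots,p_0\}\big)\to1.$$

*(ii) If $b_n/(\delta_n+\sqrt{a_n})\to\infty$ in probability, then, with or without Assumption 4,*

$$P(\hat f_s\equiv0\text{ for all }s>p_0)\to1.$$

Part (ii) allows the original choice of $J$. The next theorem shows that Assumption 4 cannot be dropped from Theorem 3.2 or from part (i).

**Theorem 3.4.** *Fix an integer $r\ge1$ and $\nu\in(\frac12,1)$. Take the model and cosine sieves of Example 2 below, with $m=n$, $k\asymp n^{1/(2r+1)}$, and*

$$n^{c_0}\le J=O\big(\min\{k,\delta_n^{-1/2}\}\big)\quad\text{for some }c_0>0.$$

*Here $p=2$ and $p_0=1$. The components are identified, the original conditions hold for every $r_m\ge 4r+1$, and Assumptions 1–3 hold. Yet for $\lambda_1=\delta_n/\log n$ and $\lambda_2=\delta_n^\nu$,*

$$P(\|\hat f_1-f_1\|\ge n^{-\kappa})\to1\ \text{ for every }\kappa>0,\qquad P(\hat f_2\equiv0)\to0.$$

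These penalties satisfy $a_n/\delta_n\to0$ and $b_n/\delta_n\to\infty$, and the range of $J$ includes the original choice. Both original claims therefore fail. For $r\ge2$ the range also includes $J\asymp k$, so enlarging the first stage to that order does not repair them. Since $\nu$ may be arbitrarily close to $\frac12$, the term $\sqrt{a_n}$ in Theorem 3.3(ii) cannot be replaced by a higher power of $a_n$.

The original proof breaks at its equations (14) and (24). They bound the quadratic term from above, whereas the next step needs a bound from below. No positive lower bound is available, because the $pk\times pk$ matrix of that quadratic form has rank at most $J=O(\sqrt k)$.

## 4. CHOOSING THE TUNING PARAMETERS

The conditions on $a_n$ and $b_n$ refer to the unknown set of nonzero components. In practice Yin and Liu use adaptive weights of the kind introduced by Zou (2006), namely $\lambda_s=\lambda/\|\tilde f_s\|$, where $\tilde f$ minimizes (2) without penalty. Our theorems cover this choice.

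**Corollary 4.1.** *Under Assumptions 1–4, if $\lambda=O(\delta_n)$ and $\lambda/\delta_n^2\to\infty$, then the adaptive estimator satisfies the conclusions of Theorems 3.2 and 3.3(i).*

Indeed, Theorem 3.2 with zero penalties gives $\|\tilde f_s-f_s\|=O_P(\delta_n)$. Hence $a_n=O_P(\lambda)$ and $\delta_n/b_n=O_P(\delta_n^2/\lambda)=o_P(1)$, as required.

## 5. EXAMPLES

Throughout this section, $\phi_0=1$, $\phi_j(x)=\sqrt2\cos(\pi jx)$ for $j\ge1$, and $S=\operatorname{span}\{\phi_1,\dots,\phi_k\}$. We take $\mu=0$, $m=n$, and $\varepsilon\sim N(0,1)$ independent of $(X,W)$.

**Example 1: an uninformative surrogate.** Let $X$ and $W$ be independent and uniform on $[0,1]^p$. Let $f_1=\phi_1$ or $f_1=-\phi_1$, with all other components zero. Both models satisfy the original conditions. They give the same law to the data, because $\phi_1(X^1)$ is symmetric and independent of $(W,\varepsilon)$. The two candidates for $f_1$ are at distance 2, so every estimator has error at least 1 with probability at least $\frac12$ in one of the two models. Thus no choice of sieves or penalties rescues the original rate claim.

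**Example 2: an identified analytic model.** Let $W$ be uniform on $[0,1]^2$, and put

$$u_j(w)=\phi_j(w^1),\qquad z_j(w)=\phi_j(w^2),\qquad \alpha_j=\tfrac1{10}e^{-j^2},\qquad \beta_j=\tfrac1{10}e^{-j}.$$

Given $W=w$, let $X^1$ and $X^2$ be independent, with respective densities

$$1+\sum_{j\ge1}\alpha_j\phi_j(x)u_j(w),\qquad 1+\sum_{j\ge1}\beta_j\phi_j(x)\{u_j(w)+z_j(w)\}. \tag{4}$$

Set $f_1=\sum_{j\ge1}\beta_j\phi_j$ and $f_2=0$. Let $V$ be spanned by the $J=d^2$ functions $\phi_i(w^1)\phi_l(w^2)$ with $0\le i,l<d$.

This is the model of Theorem 3.4. Conditioning on $W$ damps high frequencies in $X^1$ much more than those in $X^2$. The group Lasso therefore finds it cheaper to fit part of the signal through the wrong component.

**Example 3: a stable model.** Let $X$ be uniform on $[0,1]^p$. According to an independent fair coin, let $W$ be either $X$ or an independent uniform vector. Then $E[h(X^s)\mid W]=h(W^s)/2$ for $h\in S$. Let $V$ be spanned by $1$ and the $\phi_j(w^s)$ with $1\le j\le k$ and $s\le p$. Assumption 3 holds with $J=pk+1$ and $C=\sqrt2$. Since

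$$\|Kg\|_P^2=c^2+\tfrac14\sum_s\|g_s\|^2,$$

Assumption 4 holds with $\tau=2\sqrt p$. For centered $C^1$ components, integration by parts gives $\sum_jj^2\langle f_s,\phi_j\rangle^2<\infty$, so Assumption 2 holds with $r=1$ and $k\asymp n^{1/3}$. Thus Assumptions 1–4 can hold together with the original conditions.

## 6. DISCUSSION

Under Assumptions 1–4, both conclusions of Yin and Liu follow from a short argument that needs no smoothness of the conditional expectations. We do not claim that Assumption 4 is the weakest possible repair, and it is restrictive. It fails whenever $h\mapsto E[h(X^s)\mid W]$ is compact, since $\tau$ is at least the reciprocal of the $k$-th singular value of that operator (compare Blundell, Chen and Kristensen 2007, Lemma 1). For such errors Theorem 3.3(ii) still applies under Assumptions 1–3, while Theorem 3.4 shows that the estimator may have no polynomial rate.

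## 7. REFERENCES

Blundell, R., Chen, X. and Kristensen, D. (2007). Semi-nonparametric IV estimation of shape-invariant Engel curves. *Econometrica* 75, 1613–1669.

Bühlmann, P. and van de Geer, S. (2011). *Statistics for High-Dimensional Data*. Springer.

Chen, X. and Christensen, T. M. (2013). Optimal uniform convergence rates for sieve nonparametric instrumental variables regression. arXiv:1311.0412.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96, 1348–1360.

Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.* 21, 1900–1925.

Hall, P. and Horowitz, J. L. (2005). Nonparametric methods for inference in the presence of instrumental variables. *Ann. Statist.* 33, 2904–2929.

Huang, J., Horowitz, J. L. and Wei, F. (2010). Variable selection in nonparametric additive models. *Ann. Statist.* 38, 2282–2313.

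Lee, L.-F. and Sepanski, J. H. (1995). Estimation of linear and nonlinear errors-in-variables models using validation data. *J. Amer. Statist. Assoc.* 90, 130–140.

Newey, W. K. (1997). Convergence rates and asymptotic normality for series estimators. *J. Econometrics* 79, 147–168.

Newey, W. K. and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71, 1565–1578.

Schur, F., Pfister, N., Ding, P., Mukherjee, S. and Peters, J. (2026). Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv:2601.15254.

Yin, Z. and Liu, F. The source article, on variable selection for nonparametric additive models with measurement errors and validation data.

Zou, H. (2006). The adaptive Lasso and its oracle properties. *J. Amer. Statist. Assoc.* 101, 1418–1429.

## 8. APPENDIX

### 8.1. Proof of Theorem 3.1

Let $Q=(q_1,\dots,q_J)^T$ be an $L^2(P)$-orthonormal basis of $V$. Assumption 3, applied to $v=Q(w)^TQ$, gives $|Q(w)|^2\le C^2J$. Fix either sample, and denote its size by $\ell$ and its average by $\mathbb E_\ell$. For any square-integrable function $Z$ of one observation, independence gives

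$$E\,|\mathbb E_\ell(QZ)-E(QZ)|^2\le C^2J\,EZ^2/\ell. \tag{5}$$

Take $Z=q_1,\dots,q_J$ and add. The matrix $G=\mathbb E_\ell(QQ^T)$ then satisfies $E\|G-I\|_F^2\le C^2J^2/\ell=O(\eta_n^2)$ in Frobenius norm. This proves (a). It also shows that the event $\Omega$ on which all eigenvalues of $G$ are at least $\frac12$ has probability tending to one.

Let $\hat\Pi Z$ be the least-squares fit of $Z$ in this sample, and put $U=Z-\Pi Z$. Then $E(QU)=0$ and $EU^2\le EZ^2$. On $\Omega$, the coefficient vector of $\hat\Pi Z-\Pi Z$ is $G^{-1}\mathbb E_\ell(QU)$. Hence (5) yields

$$E\big[1_\Omega\|\hat\Pi Z-\Pi Z\|_P^2\big]\le4C^2J\,EZ^2/\ell. \tag{6}$$

For (b), let $e_1,\dots,e_k$ be an orthonormal basis of $S$. The squared supremum is at most $\sum_i\|(\hat K_s-K_s)e_i\|_P^2$. By (6) with $Z=e_i(X^s)$, for which $EZ^2\le L^2$, this sum is $O_P(Jk/m)=O_P(\eta_n^2)$.

For (c), the condition $E(\varepsilon\mid W)=0$ gives $\Pi Y=\mu+\sum_sK_sf_s$. Therefore

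$$\hat v-\hat Kf^\circ=(\hat v-\Pi Y)+\sum_sK_s(f_s-f_s^\circ)+\sum_s(K_s-\hat K_s)f_s^\circ.$$

The first and last terms have norm $O_P(\sqrt{J/n})$, by (6) with $Z=Y$ and $Z=f_s^\circ(X^s)$. The middle term has norm $O(k^{-r})$, since $\|K_sh\|_P\le L\|h\|$. Both orders are $O(\delta_n)$. ∎

### 8.2. Proof of Theorem 3.2

Put $R=\hat v-\hat K\hat f$ and $R_0=\hat v-\hat Kf^\circ$, and write $\rho=\|R\|_n$ and $\rho_0=\|R_0\|_n$. Theorem 3.1(a) and (c) give $\rho_0=O_P(\delta_n)$. Comparing the values of (3) at $\hat f$ and $f^\circ$, we get

$$\rho^2+2\sum_{s\le p}\lambda_s\|\hat f_s\|\le\rho_0^2+2\sum_{s\le p_0}\lambda_s\|f_s^\circ\|. \tag{7}$$

So far Assumption 4 has not been used. Together with Theorem 3.1(b), it gives $\|\hat Kg\|_P\ge\{1/\tau-o_P(1)\}N(g)$ uniformly in $g$. By Theorem 3.1(a), with probability tending to one we have $N(g)\le2\tau\|\hat Kg\|_n$ for all $g$. On this event, since $\hat K(\hat f-f^\circ)=R_0-R$,

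$$N(\hat f-f^\circ)\le2\tau(\rho+\rho_0). \tag{8}$$

Now (7), the triangle inequality and (8) give

$$\rho^2-\rho_0^2\le2a_nN(\hat f-f^\circ)\le4\tau a_n(\rho+\rho_0),$$

and so

$$\rho\le\rho_0+4\tau a_n=O_P(\delta_n). \tag{9}$$

By (8), $N(\hat f-f^\circ)=O_P(\delta_n)$. Adding $\|f_s^\circ-f_s\|=O(\delta_n)$ proves the theorem. ∎

### 8.3. Proof of Theorem 3.3

If $\hat f_s\ne0$, differentiating (3) in its $s$-th component in the direction $h\in S$ gives

$$\lambda_s\langle\hat f_s,h\rangle=\|\hat f_s\|\,\langle R,\hat K_sh\rangle_n. \tag{10}$$

By Theorem 3.1(a) and (b), with probability tending to one $\|\hat K_sh\|_n\le2L\|h\|$ for all $s$ and all $h\in S$. On this event, (10) with $h=\hat f_s$ shows that

$$\hat f_s\ne0\quad\Longrightarrow\quad\lambda_s\le2L\rho.$$

Thus all components with $s>p_0$ are removed once $b_n>2L\rho$.

In case (i) this has probability tending to one by (9). The nonzero components are retained, because Theorem 3.2 gives $\|\hat f_s\|\to\|f_s\|>0$ in probability for $s\le p_0$.

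In case (ii), (7) alone gives $\rho\le\rho_0+\{2a_nN(f^\circ)\}^{1/2}$. Since $N(f^\circ)$ is bounded, $\rho/b_n\to0$ in probability. ∎

### 8.4. Proof of Theorem 3.4

*Step 1: the hypotheses.* Since $2\sum_j\alpha_j<\frac12$ and $4\sum_j\beta_j<\frac12$, both functions in (4) take values in $[\frac12,\frac32]$. They are analytic, and they integrate to one in $x$ and in $w$. Hence each $X^s$ is uniform, and the density of $X$ is at least $\frac14$. For $j\ge1$,

$$\operatorname{Var}(\phi_j(X^s)\mid W)=\min_cE[(\phi_j(X^s)-c)^2\mid W]\in[\tfrac12,\tfrac32].$$

The conditional means are the smooth functions

$$E[\phi_j(X^1)\mid W]=\alpha_ju_j,\qquad E[\phi_j(X^2)\mid W]=\beta_j(u_j+z_j). \tag{11}$$

Centered components are identified: the coefficients of $E(Y\mid W)$ on the $z_j$ determine the second component, and those on the $u_j$ then determine the first.

The function $f_1$ is analytic and centered, and its truncation $f_1^\circ=\sum_{j\le k}\beta_j\phi_j$ satisfies Assumption 2. Assumption 3 holds with $C=2$. Thus the original conditions and Assumptions 1–3 hold, and we may use Theorem 3.1, (7) and (10).

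The upper bound on $J$ gives $\eta_n=O(\delta_n^{3/4})$. Fix $t$ with $\frac12<t<\min\{\nu,\frac34\}$, and from now on let $j=\lceil\{t\log(1/\delta_n)\}^{1/2}\rceil$. Then $j<\min\{d,k\}$ for large $n$, and

$$\alpha_j=\delta_n^{t+o(1)},\qquad\beta_j=\delta_n^{o(1)},\qquad\eta_n+\lambda_2=o(\alpha_j\beta_j^2). \tag{12}$$

In particular, the two functions in (11) lie in $V$, so they equal $K_1\phi_j$ and $K_2\phi_j$.

*Step 2: the rate fails.* Since $\delta_n^2=o(\lambda_1)$, the right side of (7) is $O_P(\lambda_1)$. Hence $\rho=O_P(\sqrt{\lambda_1})$ and $\|\hat f_1\|=O_P(1)$. Equation (10) holds trivially when $\hat f_1=0$. With Theorem 3.1 and (12), it gives

$$|\langle\hat f_1,\phi_j\rangle|\le\frac{\|\hat f_1\|\,\rho\,\|\hat K_1\phi_j\|_n}{\lambda_1}=O_P\Big(\frac{\alpha_j+\eta_n}{\sqrt{\lambda_1}}\Big)=O_P\big(\delta_n^{t-1/2+o(1)}\big)=o_P(\beta_j). \tag{13}$$

But $\langle f_1,\phi_j\rangle=\beta_j$. With probability tending to one, therefore, $\|\hat f_1-f_1\|\ge\beta_j/2=n^{-o(1)}$.

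*Step 3: selection fails.* On the event $\{\hat f_2=0\}$, the right derivative of (3) in the direction $\phi_j$ of the second component is nonnegative. That is,

$$\langle R,\hat K_2\phi_j\rangle_n\le\lambda_2. \tag{14}$$

On the same event,

$$R=(\mu-\hat\mu)+K_1(f_1^\circ-\hat f_1)+\xi,\qquad\text{where }\ \xi=R_0+(\hat K_1-K_1)(f_1^\circ-\hat f_1).$$

Theorem 3.1 and Step 2 give $\|\xi\|_P=O_P(\eta_n)$ and $\|R\|_P=O_P(1)$. By (11) and orthogonality, $\langle c+K_1h,K_2\phi_j\rangle_P=\alpha_j\beta_j\langle h,\phi_j\rangle$ for all $c\in\mathbb R$ and $h\in S$. Using Theorem 3.1(a) and (b), and then (12) and (13), we obtain on this event

$$\begin{aligned}\langle R,\hat K_2\phi_j\rangle_n&=\langle R,K_2\phi_j\rangle_P+O_P(\eta_n)\\&=\alpha_j\beta_j\{\beta_j-\langle\hat f_1,\phi_j\rangle\}+O_P(\eta_n)\\&=\alpha_j\beta_j^2\{1+o_P(1)\}.\end{aligned}$$

By (12), the last expression exceeds $\lambda_2$ outside an event of probability tending to zero, which contradicts (14). Hence $P(\hat f_2\equiv0)\to0$. ∎
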